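# The statistical value of importance weighting for deep learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2021), following the experiments of Byrd & Lipton (2019), show that the max-margin limit of training on separable data does not depend on the importance weights. This leaves open whether anything is lost, since a better algorithm might turn the weights into a smaller target error. We prove that for ReLU networks little is lost, under any covariate shift.

For every source and every target distribution, any network of size $s$ and depth $H$ that fits $n$ examples labelled by another such network has, with high probability, at most four times the minimax target error of a learner that knows both distributions. That learner receives $n/O(H\log s\log n)$ examples and must handle networks of size $O(s)$ and depth $H+4$. No overlap, density or moment condition is needed.

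The comparison extends to max-margin networks of unbounded width, with a polynomial loss in the margin. It also extends to noisy labels with an arbitrary regression function, where one estimator trained against a weighting model is near-optimal for all targets at once. Separability alone does not explain these results: for linear predictors, the weights can reduce the sample size from the order of the dimension to a constant.

## 1 Introduction

Importance weighting is the classical remedy when training inputs come from a source distribution $P$ and test inputs from a target distribution $Q$. Multiplying each loss term by $dQ/dP$ gives an unbiased estimate of the target risk (Shimodaira, 2000; Cortes et al., 2010).

Its effect on deep networks is much weaker than this suggests. Byrd & Lipton (2019) observe that the effect fades once the training data are separated. Xu et al. (2021) explain this through the implicit bias toward large margins (Soudry et al., 2018; Wei et al., 2019), and Zhai et al. (2023) treat weights that vary during training. Other work restores the effect by changing the loss or stopping early (Wang et al., 2022; Lu et al., 2022; Zhao & Thrampoulidis, 2026). Xu et al. also bound the target error in terms of the $\chi^2$-divergence. They ask how the weights are best constructed, and how a jointly trained weighting model should be used.

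These studies concern particular algorithms. They do not say how much *any* algorithm could gain from the weights on a given shift. Most lower bounds in transfer learning do not say so either, because they select a hard pair $(P,Q)$ from a family (Ben-David et al., 2010b; Hanneke & Kpotufe, 2019; 2024; Kpotufe & Martinet, 2021; Ma et al., 2023). Such bounds leave room for large gains on the other pairs.

The closest results that hold pair by pair concern much simpler models. Ge et al. (2024) show that unweighted maximum likelihood is optimal in regular parametric models once the sample is large enough. Schmidt-Hieber & Zamolodtchikov (2024) obtain optimal local rates for least squares over univariate Lipschitz functions. Without shift, Ben-David et al. (2008) show that knowing the input distribution is of little use for thresholds and unions of intervals. Neural networks are neither regular nor univariate, and to our knowledge no comparable result was known for them.

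In this paper we give one. The upper bound for interpolation is standard: the error set has source mass about $s/n$, and one asks how much target mass such a set can carry. A two-point lower bound matches it only after a loss of a factor $s$ in the sample size. We remove this factor by showing that a slightly larger network can cut the error set into $O(s)$ pieces of small source mass and label them independently. Our contributions are as follows.

- We prove that unweighted interpolation is near-minimax for every source–target pair. For atomless sources, we identify the minimax error with the ROC curve of a network that discriminates target from source.
- We give a corresponding bound for max-margin networks of any width, and show that for linear predictors the weights can be worth a factor of the dimension.
- We construct one estimator, trained against a weighting model, that adapts to the regression function, the source and the target simultaneously.

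All results are statistical, and we make no claim about running time. Section 2 gives the setting. Sections 3 and 4 treat linear and nonlinear predictors. Section 5 treats noisy labels and weighting models. The proofs are in the appendix.

## 2 Preliminaries

We write $\sigma(z)=\max(z,0)$, and set $\operatorname{sgn}z=1$ for $z>0$ and $\operatorname{sgn}z=-1$ otherwise. The inputs $x_1,\dots,x_n\in\mathbb R^d$ are drawn independently from $P$, and $n(A)$ is the number of them in a set $A$. When the likelihood ratio exists, we write $\eta=dQ/dP$. Until Section 5 the data are separable, with $y=\operatorname{sgn}f^*(x)$.

Throughout, $n\ge3$ and $H\ge2$. Unless stated otherwise, $C$ and $c$ are positive universal constants that may change between occurrences. We adopt the usual measurability conventions.

**Networks and their regions.** A network is a directed acyclic graph with $d$ inputs, ReLU units with biases, and one affine output. Its parameters are arbitrary real numbers. Its *size* is the number of nodes and edges, inputs included, and its *depth* is the length of its longest path. Let $\mathcal N(s,H)$ be the set of functions computed with size at most $s$ and depth at most $H$. A *region* of $\mathcal N(s,H)$ is a set $\{u>0\}$ with $u\in\mathcal N(s,H)$.

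We use two known facts.

- **F1.** The regions of $\mathcal N(s,H)$ have VC dimension at most $CsH\log s$. Bartlett et al. (2019) prove this for a fixed graph. The union over the $s^{O(s)}$ graphs changes only the constant.
- **F2.** For a family of sets with VC dimension $V\ge1$, with probability at least $1-\delta$ every member $A$ satisfies the bound below (Boucheron et al., 2005, Theorem 5.1):
$$P(A)\le \frac{2n(A)}n+C\,\frac{V\log n+\log(1/\delta)}{n}.$$

**Learners with and without the weights.** A learner is a possibly randomized map from samples to arbitrary functions $h$. It is *informed* if it may depend on $P$ and $Q$, and *weight-free* if it does not depend on $Q$. Informed learners include importance weighting with any loss, regularizer or stopping rule. They also include every method that uses unlabelled source or target data.

We use the target error and its restriction to points with unit margin:
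$$\operatorname{err}_Q(h,f)=Q(\operatorname{sgn}h\ne\operatorname{sgn}f),\qquad \operatorname{mar}_Q(h,f)=Q(\operatorname{sgn}h\ne\operatorname{sgn}f,\ |f|\ge1).$$
For a class $\mathcal F$, the benchmark is
$$R_m(\mathcal F;P,Q)=\inf_{\text{informed learners}}\ \sup_{f\in\mathcal F}\ \mathbb E\operatorname{err}_Q(h,f),$$
where the learner receives $m$ source examples labelled by $f$. Sample sizes are rounded down. We define $R_m^{\rm mar}$ in the same way from $\operatorname{mar}_Q$. The pair $(P,Q)$ is fixed in these definitions, so the benchmark can exploit any structure of the shift.

We address three questions.

- **Q1.** Does separability alone make the weights useless?
- **Q2.** For networks, how close is unweighted training to the benchmark, and what determines the benchmark?
- **Q3.** What can replace the weights when the labels are noisy and no network is exactly correct?

## 3 Importance weighting for linear predictors

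The answer to **Q1** is negative, even for a shift in the mean of a Gaussian. Let $\mathcal L(\kappa)$ be the set of affine functions whose gradient has norm at most $\kappa$.

**Proposition 1.** *Fix $\varepsilon\in(0,1/8)$ and $K\ge1$. There are $\kappa,c_0,n_0>0$, depending only on $\varepsilon$ and $K$, such that the following holds for all large $d$. Let $P=N(0,I_d)$, and consider the targets $Q_\mu=N(\mu,I_d)$ with $\|\mu\|=4/\kappa$.*

- *For every such $\mu$, every $f^*\in\mathcal L(K\kappa)$ and every $n\ge n_0$, the weighted vote $h\equiv\sum_i\eta(x_i)y_i$ satisfies $\mathbb E\operatorname{mar}_{Q_\mu}(h,f^*)\le\varepsilon$.*
- *Every weight-free learner with $n\le c_0d$ has $\mathbb E\operatorname{mar}_{Q_\mu}(h,f^*)\ge1/4$ for some such $\mu$ and some $f^*\in\mathcal L(\kappa)$.*

The proof is in Appendix A.1. The weighted vote is proportional to the intercept after one step of weighted gradient descent from zero. The lower bound applies in particular to the max-margin limit, since that limit is weight-free.

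The weights therefore save a factor of order $d$ in the sample size. The saving persists when the informed learner must handle a class whose norm bound is larger by any constant $K$.

## 4 Importance weighting for nonlinear predictors

Networks behave differently because they can be spliced. Let $T_p=\{x:P(\{x\})>p\}$ be the set of heavy source atoms.

**Lemma 1.** *Let $P$ and $Q$ be arbitrary. Let $A$ be a region of $\mathcal N(s,H)$ with $P(A)\le kp$, where $p>0$ and $k\ge1$ is an integer. If $m\le1/(2p)$, then*
$$R_m\big(\mathcal N(C(s+k),H+2);P,Q\big)\ \ge\ \tfrac14\,Q(A\setminus T_p).$$

The region may contain about $k$ of the informed learner's examples, and that learner still errs on a quarter of it. To see why, cut $A$ by parallel hyperplanes into pieces of source mass at most $p$. Each piece is likely to be missed by the sample, and labelling the pieces independently costs only $O(k+d)$ parameters. The rest is the hypercube argument of Assouad (1983). The proofs for this section are in Appendix A.2.

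### 4.1 Interpolation matches every informed learner

**Theorem 1.** *Let $P$ be any distribution on $\mathbb R^d$, and put $m=n/(CH\log s\log n)$. With probability at least $1-2/n$, the following holds simultaneously for all target distributions $Q$ and all $f^*,\hat f\in\mathcal N(s,H)$ that have the same signs on the sample:*
$$\operatorname{err}_Q(\hat f,f^*)\ \le\ 4\,R_m\big(\mathcal N(Cs,H+4);P,Q\big).$$

The distributions may be discrete or continuous, and they may be mutually singular. The network $\hat f$ is any interpolator of the stated size, including the worst one. If $s$ is unknown, a smallest interpolator of depth at most $H$ qualifies.

Thus exact knowledge of $P$ and $Q$ is worth at most a factor $O(H\log s\log n)$ in the sample size, constant factors in the error and the network size, and four layers. This limits what any construction of weights can achieve. The bound is also local: the hard labelling rules can be chosen to agree with $f^*$ outside a set of source mass $O(sH\log s\log n/n)$.

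### 4.2 The weights determine the error

The weights are not needed for training, but they do govern the difficulty of the problem. Define
$$\Phi_{s,H}(\alpha)=\sup\{Q(A):\ A\text{ is a region of }\mathcal N(s,H),\ P(A)\le\alpha\}.$$
This is the ROC curve of the best network that discriminates target from source. Let $\Phi(\alpha)$ be the same supremum over all measurable sets.

**Corollary 1.** *Suppose that $P$ has no atoms.*

- *For every $Q$,*
$$R_n\big(\mathcal N(Cs,H+2);P,Q\big)\ge\tfrac14\,\Phi_{s,H}\Big(\frac sn\Big),$$
$$R_n\big(\mathcal N(s,H);P,Q\big)\le\Phi_{Cs,H+2}\Big(\frac{CsH\log s\log n}{n}\Big)+\frac1n.$$
- *If $\eta\in\mathcal N(s_0,H_0)$, $s\ge Cs_0$ and $H\ge H_0+4$, then*
$$c\,\Phi(s/n)\ \le\ R_n\big(\mathcal N(s,H);P,Q\big)\ \le\ CH\log s\log n\cdot\Phi(s/n).$$

*Every interpolator in $\mathcal N(s,H)$ attains both upper bounds.*

The upper bounds are of the type given by the transfer modulus of Hanneke & Kpotufe (2024). The new part is the lower bound for each pair. The classical discrepancy of Ben-David et al. (2010a) measures the overall accuracy of a domain discriminator. Corollary 1 shows that the relevant quantity is its detection rate at a false-positive rate of about $s/n$.

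In the second part, the class is the same in both bounds, and $\Phi(s/n)$ is the total weight carried by the heaviest $s/n$ fraction of the source. By Cauchy–Schwarz,
$$\Phi(s/n)\le\sqrt{\big(D_{\chi^2}(Q\|P)+1\big)\,s/n},$$
which is the dependence on the shift found by Xu et al. (2021). For a fixed shift with finite divergence, however, $\Phi(\alpha)=o(\sqrt\alpha)$ as $\alpha\to0$, so this rate is never sharp. If $P(\eta>\tau)\asymp\tau^{-a}$ for large $\tau$, with $a>1$, then $\Phi(\alpha)\asymp\alpha^{1-1/a}$ whether or not the divergence is finite.

### 4.3 The max-margin solution at any width

We now turn to the over-parameterized networks of Xu et al. Let the inputs lie in the unit ball. For $\Lambda\ge1$, let $\mathcal M(\Lambda,H)$ consist of the functions
$$x\mapsto W_H\sigma\big(\cdots\sigma(W_1(x,1))\big),\qquad\prod_h\|W_h\|_F\le\Lambda,$$
with no restriction on the widths.

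By homogeneity, maximizing the normalized margin is equivalent to minimizing this product subject to unit margins. Suppose that $f^*\in\mathcal M(\Lambda,H)$ has unit margins on the sample. Then the rescaled max-margin solution in any architecture containing $f^*$ is an admissible $\hat f$ below.

**Theorem 2.** *Let $P$ be any distribution on the unit ball, and let $f^*\in\mathcal M(\Lambda,H)$. With probability at least $1-2/n$, for every $Q$ on the unit ball and every $\hat f\in\mathcal M(\Lambda,H)$ with $\min_iy_i\hat f(x_i)\ge1$,*
$$\operatorname{mar}_Q(\hat f,f^*)\ \le\ 8\,R^{\rm mar}_m\big(\mathcal M(\Lambda',H+C);P,Q\big).$$
*This holds for each of the following two choices:*

- *$m=n/(8\log n)$ and $\Lambda'=C\,2^HH^2\Lambda^6d\log^4n$;*
- *$m=n/(CH\Lambda^2\log^3n)$ and $\Lambda'=C\,2^H\Lambda$.*

Theorem 2 is weaker than Theorem 1, because it loses a polynomial factor in either the margin or the sample size. The loss does not depend on the width or on the shift. After the inputs of Proposition 1 are scaled to norm about one, its gap of order $d$ corresponds to the factor $\Lambda^2$ in the second choice.

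## 5 Extension

**Noisy labels and a jointly trained weighting model.** Fix a domain $\mathcal X\subseteq\mathbb R^d$ that carries all the distributions considered. Let $y\in\{\pm1\}$, and let $f^*(x)=\mathbb E[y\mid x]$ be arbitrary. We measure its complexity by
$$s_H(f^*,t)=\min\Big\{s:\ \sup_{\mathcal X}|g-f^*|\le t\text{ for some }g\in\mathcal N(s,H)\Big\},$$
which may be infinite.

Approximation error now competes with estimation error, and the best network size depends on the target. Unweighted least squares can amplify the approximation error under shift (Amortila et al., 2024). We show that an adversarial weighting model can replace the true weights.

A *weighting model* is an indicator $\mathbf 1_A$, where $A$ is a region of depth at most $H$ or a single point. For a large universal constant $C_0$, a region of size $s$ has $\operatorname{cost}(A)=C_0sH\log s\log n$, and a point has $\operatorname{cost}(A)=C_0\log n$. A network $f$ is *$t$-balanced* if every weighting model satisfies
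$$\Big|\sum_{i}\mathbf 1_A(x_i)\big(y_i-f(x_i)\big)\Big|\le2t\,n(A)+\frac{\operatorname{cost}(A)}t.\tag{1}$$
Let $f_t$ be a smallest $t$-balanced network of depth at most $H$. One exists, because a network that outputs the average label at each distinct input is balanced.

Put $t_j=2^{-j}$ and $J=\lceil\frac12\log_2n\rceil$. Starting from $F_0=0$, define
$$F_j=\text{the value of }f_{t_j}\text{ clipped to }[F_{j-1}-18t_j,\ F_{j-1}+18t_j],\qquad j=1,\dots,J.$$
The estimator $\hat f$ is $F_J$ clipped to $[-1,1]$. It depends only on the sample and on $H$.

Condition (1) combines the multiscale constraints of Nemirovski (1985) with multiaccuracy (Hébert-Johnson et al., 2018), which Kim et al. (2022) and Stavropoulos (2026) apply to distribution shift. Our use of it on disagreement regions is related to the method of Amortila et al. (2024). The clipping is a form of the method of Lepski (1990).

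We compare $\hat f$ with informed learners on the functions that are about as easy to approximate as $f^*$:
$$\mathcal A(f^*)=\big\{f:\mathcal X\to[-1,1]\ :\ s_{H+3}(f,t)\le C\,s_H(f^*,t)\text{ for all }t>0\big\}.$$
For labels with regression function $f$, let $R^{(q)}_m$ be the informed minimax risk for the loss $\mathbb E_Q|h-f|^q$. Let $R^{\rm exc}_m$ be the one for the excess classification error
$$\operatorname{exc}_Q(h,f)=\mathbb E_Q\big[|f|\,\mathbf 1\{\operatorname{sgn}h\ne\operatorname{sgn}f\}\big].$$

**Theorem 3.** *Let $P$ and $f^*$ be arbitrary, and put $m=n/(CH\log^2n)$. With probability at least $1-2/n$, simultaneously for every target $Q$ and every $q\ge1$,*
$$\mathbb E_Q|\hat f-f^*|^q\le C\,48^q\log n\cdot R^{(q)}_m\big(\mathcal A(f^*);P,Q\big),$$
$$\operatorname{exc}_Q(\hat f,f^*)\le C\log n\cdot R^{\rm exc}_m\big(\mathcal A(f^*);P,Q\big).$$

This answers **Q3**. The benchmark knows the source, the target and the approximation profile of $f^*$, while $\hat f$ knows none of them.

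The proof, in Appendix A.3, also gives rates. Suppose that $s_H(f^*,t)\lesssim t^{-\beta}$ and $\Phi(\alpha)\lesssim\alpha^{1-1/a}$. Then the squared target error is at most $n^{-\min\{2/(2+\beta),\,1-1/a\}}$, up to factors of $H$ and $\log n$.

**How much does the larger size matter?** The benchmark could jump between sizes $s$ and $Cs$, and the weights could then help at exactly size $s$. Large jumps are rare.

Fix $\varepsilon<1/2$. Let $m_k$ be the number of examples that an informed learner needs for error $\varepsilon$ on $\mathcal N(C^ks,H+4k)$. By Theorem 1, interpolation in the $k$th class reaches error $4\varepsilon$ with $m_{k+1}$ examples, up to the depth and logarithmic factors. The sequence $m_k$ is nondecreasing. Hence at most $\log(m_K/m_0)/\log B$ indices $k<K$ satisfy $m_{k+1}>Bm_k$. If the sample complexity is polynomial in the size, the exceptional indices have asymptotic density $O(1/\log B)$.

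**Where the weights still matter.** Theorem 3 measures approximation on the whole domain. If approximation is required only on the target, no such theorem holds.

For example, label a large finite domain at random, take $P$ uniform, and let $Q$ be uniform on one of the two label classes. A constant is perfect on $Q$, and a weighted vote finds it from a few examples. A weight-free learner that sees a vanishing fraction of the domain has error at least $1/2-o(1)$ on one of the two targets. Here the weights reveal labels that no small network can compute.

## 6 Discussion

We have measured the value of importance weights against all algorithms and for each shift separately. For networks of bounded size or given approximation rate, the weights affect the attainable target error, but they are not needed to attain it up to the stated factors. A larger guaranteed gain must come from prior knowledge beyond these classes, or from limits on computation.

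Three questions remain open.

1. Can a weight-free learner for norm-bounded networks avoid the polynomial loss in Theorem 2?
2. Is the increase in size in Theorem 1 necessary at some sizes?
3. When can gradient methods find networks that satisfy (1)?

## A Appendix

### A.1 Supplementary material for Section 3

**Proof of Proposition 1.** Let $Z$ be standard normal. Choose $\kappa$ so that
$$\varepsilon_0:=\Pr\big(|Z|\ge1/(2K\kappa)\big)\le\varepsilon/2\le1/16.$$
Every $f\in\mathcal L(K\kappa)$ then satisfies
$$Q_\mu\big(|f-f(\mu)|\ge\tfrac12\big)\le\varepsilon_0.\tag{A.1}$$

*The weighted vote.* If $|f^*(\mu)|\le1/2$, then (A.1) bounds the margin error of every classifier by $\varepsilon_0$.

Otherwise, the label equals $\operatorname{sgn}f^*(\mu)$ outside a set of target mass $\varepsilon_0$. So $\mathbb E_P[\eta y]=\mathbb E_{Q_\mu}y$ has this sign and has modulus at least $1/2$. Since $\mathbb E_P\eta^2=e^{16/\kappa^2}$, Chebyshev's inequality shows that the vote has the wrong sign with probability at most $4e^{16/\kappa^2}/n$. Take $n_0=8e^{16/\kappa^2}/\varepsilon$.

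*Weight-free learners.* Let $u,u'$ be independent uniform unit vectors, and take $f^*(x)=\kappa\langle u,x\rangle-2$. Let $A$ be the set on which the learner predicts $+1$. For a unit vector $v$, put $F_A(v)=Q_{4v/\kappa}(A)$, and let $\bar F_A$ be the mean of $F_A$ over the sphere.

Let $\ell_1$ and $\ell_2$ be the expected margin errors on the targets $Q_{4u/\kappa}$ and $Q_{4u'/\kappa}$. We have $f^*(4u/\kappa)=2$. We also have $f^*(4u'/\kappa)\le-3/2$ unless $\langle u,u'\rangle>1/8$, which has probability at most $64/d$. By (A.1) and the independence of $u'$ and $A$,
$$\ell_1\ge1-\mathbb EF_A(u)-\varepsilon_0,\qquad\ell_2\ge\mathbb E\bar F_A-\varepsilon_0-64/d.$$

For each fixed $A$, Pinsker's inequality shows that $F_A$ is $(2/\kappa)$-Lipschitz. Concentration on the sphere gives
$$\Pr_u\big(F_A(u)>\bar F_A+\tfrac18\big)\le2e^{-c\kappa^2d}.$$
The inputs and the learner's internal randomness are independent of $u$. Given them, at most $2^n$ sets $A$ can be output. A union bound yields
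$$\mathbb EF_A(u)\le\mathbb E\bar F_A+\tfrac18+2^{n+1}e^{-c\kappa^2d}.$$
For $n\le c\kappa^2d$ and large $d$, we obtain $\ell_1+\ell_2\ge3/4-o(1)\ge1/2$. So one of the two is at least $1/4$. ∎

### A.2 Supplementary material for Section 4

#### A.2.1 Splicing and the proof of Lemma 1

We call $g$ an *exact limit* of functions $g_\lambda$ if, for every $x$, we have $g_\lambda(x)=g(x)$ for all sufficiently large $\lambda$.

**Lemma A.1.** *Under the hypotheses of Lemma 1 on $A$, $k$ and $p$, the region $A$ has a finite partition into cells $A_j$ with two properties.*

1. *Every cell satisfies $P(A_j)\le p$ or $Q(A_j\setminus T_p)=0$.*
2. *For all signs $b_j\in\{\pm1\}$, the function $g_b=\sum_jb_j\mathbf 1_{A_j}$ is an exact limit of networks in $\mathcal N(C(s+k),H+2)$ with values in $[-1,1]$.*

*Proof.* Let $X,X'$ be independent with law $(P+Q)/2$. By Fubini's theorem, almost every direction $v$ satisfies
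$$\Pr\big(X\ne X',\ \langle v,X-X'\rangle=0\big)=0.$$
Fix such a $v$. On any hyperplane orthogonal to $v$, the measure $P+Q$ is then either zero or concentrated at one point.

Let $\nu$ be the image of $P$ restricted to $A$ under the map $x\mapsto z=\langle v,x\rangle$. For each integer $i\ge1$ with $ip<\nu(\mathbb R)$, put
$$z_i=\inf\{z:\nu((-\infty,z])\ge ip\}.$$
There are fewer than $k$ such points, and $\nu((-\infty,z_i))\le ip\le\nu((-\infty,z_i])$. Hence each open interval of their complement has $\nu$-mass at most $p$.

The cells are the intersections of $A$ with the preimages of these points and intervals. A cell of source mass greater than $p$ lies in a hyperplane orthogonal to $v$. There $P+Q$ is concentrated at one point, which must belong to $T_p$. This proves the first property.

Let $\beta(z)$ equal $b_j$ on the point or interval that defines $A_j$. It is an exact limit of continuous piecewise linear functions $\beta_\lambda:\mathbb R\to[-1,1]$ with knots at $z_i$ and $z_i\pm1/\lambda$. The first layer computes $\sigma(z)$ and $\sigma(-z)$. Then $\beta_\lambda(z)$ is an affine combination of at most $3k$ units in the second layer.

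Write $A=\{u>0\}$, put $G=\lambda\sigma(u)$, and define
$$g_{b,\lambda}=\sigma(\beta_\lambda+G)-\sigma(\beta_\lambda-G)-G.$$
This is $\beta_\lambda$ clipped to $[-G,G]$. It vanishes outside $A$. At each point of $A$ we eventually have $G\ge1$, so $g_b$ is the exact limit of $g_{b,\lambda}$. The depth is at most $H+2$. The size is at most $s+2d+Ck\le C(s+k)$, because $d<s$. ∎

The next lemma contains Lemma 1 and its noisy counterpart.

**Lemma A.2.** *Let $\mathcal G$ be the family of networks $g_{b,\lambda}$ above.*

1. *If $mp\le1/2$, then $R_m(\mathcal G;P,Q)\ge\frac14Q(A\setminus T_p)$.*
2. *If $0<t\le1$ and $mt^2p\le1/8$, then for noisy labels*
$$R^{(q)}_m(t\mathcal G;P,Q)\ge\frac{t^q}4\,Q(A\setminus T_p),\qquad R^{\rm exc}_m(t\mathcal G;P,Q)\ge\frac t4\,Q(A\setminus T_p).$$

*Proof.* Fix a learner. We may clip its output $h$ to $[-1,1]$, so all losses are bounded. The set $\{g_{b,\lambda}\ne g_b\}$ has source and target mass tending to zero. The learner's expected loss at $g_{b,\lambda}$ therefore converges to its expected loss at $g_b$, and likewise after multiplication by $t$. It suffices to bound the average loss at the limits, with independent uniform signs $b_j$.

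Consider a cell with $P(A_j)\le p$, and fix the other signs. We bound the total variation distance between the laws of the sample for $b_j=1$ and $b_j=-1$.

- With labels $\operatorname{sgn}g_b$, the samples differ only if an input falls in $A_j$. The distance is at most $mp\le1/2$.
- With regression function $tg_b$, the two label laws on $A_j$ have Hellinger affinity $\sqrt{1-t^2}\ge1-t^2$. The samples thus have affinity $\rho\ge1-mt^2p$. The distance is at most $\sqrt{1-\rho^2}\le\sqrt{2mt^2p}\le1/2$.

In both cases, $\Pr(\operatorname{sgn}h(x)\ne b_j)\ge1/4$ for every $x\in A_j$. On this event the three pointwise losses are at least $1$, $t^q$ and $t$, respectively. By Lemma A.1, the cells with $P(A_j)\le p$ have total target mass at least $Q(A\setminus T_p)$. Integrating over them proves the lemma. ∎

#### A.2.2 Proof of Theorem 1

Put $p=C_1H\log s\log n/n$, with $C_1$ a large universal constant. Consider two events.

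- Every region of $\mathcal N(2s+9,H+2)$ that contains no training input has source mass at most $sp$. By F1 and F2, this holds with probability at least $1-1/n$.
- Every point of $T_p$ appears in the sample. There are at most $1/p\le n$ such points, and $np\ge2\log n$. So this also holds with probability at least $1-1/n$.

Neither event depends on $Q$, $f^*$ or $\hat f$. Assume that both hold, and define
$$u_\lambda=\sigma\big(\sigma(f^*)-\lambda\sigma(\hat f)\big)+\sigma\big(\sigma(\hat f)-\lambda\sigma(f^*)\big)\in\mathcal N(2s+9,H+2).$$
Where the signs of $f^*$ and $\hat f$ differ, $u_\lambda>0$ for every $\lambda$. Where they agree, $u_\lambda=0$ for all large $\lambda$.

Choose $\lambda$ so large that $A=\{u_\lambda>0\}$ contains no training input. Then $A$ contains the error set, $P(A)\le sp$, and $A\cap T_p=\emptyset$. Lemma 1 with $k=s$ gives, for $m\le1/(2p)$ and every $Q$,
$$\operatorname{err}_Q(\hat f,f^*)\le Q(A)\le4R_m\big(\mathcal N(Cs,H+4);P,Q\big).\qquad∎$$

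For the local statement after the theorem, replace $g_{b,\lambda'}$ by $f^*+\lambda'g_{b,\lambda'}$ in Lemma A.2 and let $\lambda'\to\infty$. The limiting labels are $b_j$ on $A_j$ and $\operatorname{sgn}f^*$ outside $A$. The rest of the proof is unchanged.

#### A.2.3 Proof of Corollary 1

Since $P$ has no atoms, $T_p$ is empty. The first lower bound is Lemma 1 with $p=1/(2n)$ and $k=2s$. The first upper bound follows from the first event in the preceding proof, which places the error set inside a region of source mass at most $CsH\log s\log n/n$.

For the second part, $\Phi(\alpha)$ is the integral of the decreasing rearrangement of $\eta$ over $[0,\min(\alpha,1)]$. So $\Phi$ is concave, $\Phi(0)=0$, and $\Phi(\alpha)\ge\min(\alpha,1)$. The upper bound follows from the first part and these properties.

For the lower bound, we claim that
$$\Phi(\alpha)\le3\,\Phi_{Cs_0,H_0+2}(\alpha)\quad\text{for all }\alpha>0.\tag{A.2}$$
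This is clear for $\alpha\ge1$. Otherwise, choose $\tau\ge0$ with $P(\eta>\tau)\le\alpha\le P(\eta\ge\tau)$. Then
$$\Phi(\alpha)\le Q(\eta>\tau)+\tau\alpha,$$
and $\{\eta>\tau\}$ is an admissible region.

If $\tau>0$, the set $\{\eta>\tau/2\}$ has source mass at least $\alpha$. The projection of $P$ on a direction chosen as in Lemma A.1 has no atoms. Intersecting with an open halfspace if necessary, we obtain a set of source mass exactly $\alpha$ and target mass at least $\tau\alpha/2$. It is a region of $\mathcal N(Cs_0,H_0+2)$, because $a,b>0$ if and only if $\sigma(a)-\sigma(\sigma(a)-\sigma(b))>0$. This proves (A.2).

Now apply the first lower bound with size $\lfloor s/C\rfloor$ and depth $H-2$. Together with (A.2) and concavity, this gives the result. ∎

#### A.2.4 Proof of Theorem 2

**Step 1: the source error.** We use two published bounds.

- On any $n$ points of the unit ball, $\mathcal M(\Lambda,H)$ has Rademacher complexity at most $\mathfrak R=C\Lambda\sqrt{H/n}$ (Golowich et al., 2018, Theorem 1).
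- Fix a bounded nonnegative loss with Lipschitz derivative, and a class whose worst-case Rademacher complexity is at most $\mathfrak R$. With probability at least $1-\delta$, every member with zero empirical loss has expected loss at most $C(\mathfrak R^2\log^3n+\log(1/\delta)/n)$ (Srebro et al., 2010, Theorem 1).

Take a smooth function of $yf(x)$ that equals one below $1/2$ and zero above $1$. With probability at least $1-1/n$, every admissible $\hat f$ then satisfies
$$P\big(y\hat f<\tfrac12\big)\le\alpha:=C_1H\Lambda^2\log^3n/n,$$
where $C_1\ge2$ is universal.

**Step 2: errors have little source mass nearby.** Put $r=1/(4\Lambda)$ and $p=2\log n/n$. Choose a maximal disjoint family of balls of radius $r$ and source mass greater than $p$. It has at most $n$ members, so with probability at least $1-1/n$ each contains a training input. By maximality, every $x$ with $P(B(x,r))>p$ is then within $3r$ of a training input $x_i$.

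Both networks are $\Lambda$-Lipschitz. If such an $x$ has $|f^*(x)|\ge1$, then its label is $y_i$, and $y_i\hat f(x)\ge1/4$. Consequently, every point of
$$E=\{\operatorname{sgn}\hat f\ne\operatorname{sgn}f^*,\ |f^*|\ge1\}$$
satisfies $P(B(x,r))\le p$.

**Step 3: the hard family.** Define
$$G=\min\{\sigma(f^*),\sigma(1-2\hat f)\}+\min\{\sigma(-f^*),\sigma(1+2\hat f)\}.$$
Then $G\ge1$ on $E$. Also, $G>0$ implies $y\hat f<1/2$, so $P(G>0)\le\alpha$.

Put $\Delta=p/(8\alpha\Lambda\sqrt d)\le1$. Attach independent fair bits in $\{0,1\}$ to the points $j\Delta$ with $|j|\le\lceil1/\Delta\rceil$, and let $\beta$ interpolate them linearly. For an independent uniform unit vector $v$, set
$$f(x)=1-2\min\{G(x),\beta(\langle v,x\rangle)\}.$$

We check that $f\in\mathcal M(\Lambda',H+C)$. The function $\beta(\langle v,x\rangle)$ uses one hidden layer of $O(1/\Delta)$ units, with incoming norms $O(1)$ and outgoing weights $O(1/\Delta)$. Its product of Frobenius norms is $O(\Delta^{-2})$. It is nonnegative, so it extends to depth $H$ at no cost, as does the constant $1$.

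Rescale the four networks $f^*$, $\hat f$, $\beta$ and $1$ so that their first $H-1$ matrices have norm one, and place them in parallel. The first $H-1$ combined matrices have norm $2$, and the last has norm $O(\Lambda+\Delta^{-2})$. Finally, $f$ is a fixed bias-free ReLU network applied to these four outputs. Its product of norms is therefore at most $C2^H(\Lambda+\Delta^{-2})$. Since $1/\Delta=4C_1H\Lambda^3\sqrt d\log^2n$, this is within the first choice of $\Lambda'$.

**Step 4: the lower bound.** Fix $x\in E$, and consider the two grid points that bracket $\langle v,x\rangle$. Their bits affect $f$ only on
$$S_x=\{x':\ G(x')>0,\ |\langle v,x'-x\rangle|\le2\Delta\}.$$
A uniform unit vector satisfies $\Pr(|\langle v,z\rangle|\le a)\le a\sqrt d/\|z\|$. Splitting according to whether $x'\in B(x,r)$ gives
$$\mathbb E_vP(S_x)\le p+2\alpha\Delta\sqrt d/r=2p.$$

For $m\le1/(4p)=n/(8\log n)$, the informed learner's sample misses $S_x$ with probability at least $1/2$. In that case the two bits are independent of its data. They agree with probability $1/2$, and $f(x)$ is then uniform on $\{\pm1\}$. So the learner makes a margin error at $x$ with probability at least $1/8$. Integrating over $E$ proves the first choice.

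For the second choice, let $\beta$ be a single fair bit. The product of norms is then at most $C2^H\Lambda$. A sample of size $m\le1/(2\alpha)$ misses $\{G>0\}$ with probability at least $1/2$. The learner therefore errs at each $x\in E$ with probability at least $1/4$. ∎

### A.3 Supplementary material for Section 5

**Proof of Theorem 3.**

**Step 1: two events.** Put $\xi_i=y_i-f^*(x_i)$. Given the inputs, Hoeffding's inequality shows that a fixed weighting model violates
$$\Big|\sum_i\mathbf 1_A(x_i)\xi_i\Big|\le2\sqrt{n(A)\operatorname{cost}(A)}\tag{A.3}$$
with probability at most $2e^{-2\operatorname{cost}(A)}$. By F1 and Sauer's lemma, the regions of size $s$ cut out at most $(n+1)^{CsH\log s}$ subsets of the sample. Single points cut out at most $n$ nonempty subsets. For large $C_0$, a union bound over these subsets and over $s$ gives (A.3) for all weighting models, with probability at least $1-1/n$.

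By F2 and a union bound, with probability at least $1-1/n$, all points and all regions of size at most $2n$ and depth at most $H$ satisfy
$$P(A)\le\frac{2n(A)+\operatorname{cost}(A)}n.\tag{A.4}$$
We assume that both events hold. Neither depends on $Q$ or $q$.

**Step 2: one accuracy level.** Fix $t\in(0,1]$, and write $s=s_H(f^*,t)$. The right side of (A.3) is at most $t\,n(A)+\operatorname{cost}(A)/t$. So every network within $t$ of $f^*$ is $t$-balanced, and $f_t$ has size at most $s$.

Combining (1) and (A.3) gives
$$\Big|\sum_i\mathbf 1_A(x_i)(f_t-f^*)(x_i)\Big|\le3t\,n(A)+\frac{2\operatorname{cost}(A)}t.$$
Suppose that $f_t-f^*>4t$ throughout $A\cap\mathcal X$, or that $f_t-f^*<-4t$ throughout $A\cap\mathcal X$. Then $n(A)\le2\operatorname{cost}(A)/t^2$. If $A$ is covered by (A.4), it follows that
$$P(A)\le\frac{5\operatorname{cost}(A)}{nt^2}.\tag{A.5}$$

Define
$$B_t=\{x\in\mathcal X:|f_t-f^*|>6t\},\qquad p_t=\frac{40C_0H\log^2n}{nt^2},\qquad m=\frac n{320C_0H\log^2n}.$$
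Then $mt^2p_t\le1/8$. Applying (A.5) to single points shows that $B_t\cap T_{p_t}=\emptyset$.

We next find a region $A\supseteq B_t$ of depth at most $H+1$, and an integer $k$, with $P(A)\le kp_t$.

- Suppose that $s\le n$. Let $g\in\mathcal N(s,H)$ be within $t$ of $f^*$, and put $A^\pm=\{\pm(f_t-g)>5t\}$. These are regions of $\mathcal N(2s,H)$, each of cost at most $4C_0sH\log^2n$, and (A.5) applies to both. Their union $A$ contains $B_t$, is a region of $\mathcal N(Cs,H+1)$, and has $P(A)\le sp_t$. Take $k=s$.
- Suppose that $s>n$, including $s=\infty$. Take $A=\mathbb R^d$, which is a region of size $d+1$, and take $k=n$. Then $P(A)=1\le np_t$.

In both cases, the family $t\mathcal G$ of Lemma A.2 consists of networks of depth at most $H+3$ and size at most $Cs$, with values in $[-t,t]$.

This family lies in $\mathcal A(f^*)$. At an accuracy $t'\ge t$, the zero network approximates every member. At an accuracy $t'<t$, each member represents itself with size at most $Cs\le Cs_H(f^*,t')$.

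Write $R^{(q)}$ and $R^{\rm exc}$ for the two benchmarks in the theorem. Lemma A.2 now gives, for every $Q$,
$$t^q\,Q(B_t)\le4R^{(q)},\qquad t\,Q(B_t)\le4R^{\rm exc}.\tag{A.6}$$

At the finest level, $t_J\le n^{-1/2}$, so $p_{t_J}\ge1$ and $T_{p_{t_J}}$ is empty. Applying Lemma A.2 with $A=\mathbb R^d$ and $k=1$ gives
$$t_J^q\le4R^{(q)},\qquad t_J\le4R^{\rm exc}.\tag{A.7}$$

**Step 3: combining the levels.** Suppose that $x\in\mathcal X$ lies in none of $B_{t_1},\dots,B_{t_j}$. We show by induction that $|F_j(x)-f^*(x)|\le6t_j$. This holds for $j=0$. In the inductive step,
$$|f_{t_j}(x)-F_{j-1}(x)|\le6t_j+6t_{j-1}=18t_j,$$
so no clipping occurs and $F_j(x)=f_{t_j}(x)$.

If instead $j$ is the first index with $x\in B_{t_j}$, then
$$|F_J(x)-f^*(x)|\le6t_{j-1}+\sum_{i\ge j}18t_i\le48t_j.$$
The final clipping to $[-1,1]$ cannot increase the error. Therefore
$$\mathbb E_Q|\hat f-f^*|^q\le48^q\Big(t_J^q+\sum_{j=1}^Jt_j^q\,Q(B_{t_j})\Big).\tag{A.8}$$

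By (A.6) and (A.7), the right side is at most $4(J+1)48^qR^{(q)}$. Since $J+1\le C\log n$, this proves the first inequality. For the second, use $\operatorname{exc}_Q(\hat f,f^*)\le\mathbb E_Q|\hat f-f^*|$, take $q=1$ in (A.8), and apply the bounds on $R^{\rm exc}$ in (A.6) and (A.7). ∎

Step 2 also shows that $Q(B_t)\le\Phi\big(s_H(f^*,t)\,p_t\big)$. Substituting this into (A.8) with $q=2$ gives the rate stated after Theorem 3.
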